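# Rate-Optimal Copula Selection in Time-Varying Mixture Copula Models with Drifting Margins

Claude

*Autonomous unpublished manuscript*

*Abstract:* The existing oracle theory for time-varying mixture copulas covers fixed, smooth weight functions and time-invariant innovation margins. We remove these restrictions from copula selection with a linear program based on ranks within short blocks. Suppose that the finitely many candidate families are regular and strongly identifiable, the dependence parameters have bounded variation, and the residuals are root-$T$ accurate. Then, with probability tending to one and simultaneously over all periods, absent families are excluded, and a family is selected whenever its average weight over $n$ consecutive dates exceeds a slowly diverging multiple of $\{\log(eT/n)/n\}^{1/2}+\kappa_T^2$. Here $\kappa_T$ is a given bound on the drift of the margins. For constant margins, $\kappa_T=0$ and the weights may be arbitrary sequences. For bivariate Clayton, Gumbel and Frank mixtures on compact parameter ranges, we verify the conditions and show that no procedure detects the Clayton component at a threshold of smaller order. Where the active parameters are smooth and $\kappa_T=o(T^{-1/5})$, a refitted estimator has a normal limit that does not depend on the margins. With constant margins, a second refit attains the previously known oracle limit.

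*Key words and phrases:* Copula Selection; Linear Programming; Local Ranks; Minimax Rate; Mixture Copula; Oracle Property.

## 1. Introduction

Dependence between financial returns can change in form as well as in strength. Joint losses, for example, may cluster during a crisis and not at other times. A mixture copula with time-varying weights describes such changes, and selecting its components amounts to deciding which patterns of dependence were present, and when.

In the literature, Chen and Fan (2006) combine parametric conditional means and variances with a copula for the innovations. Hafner and Reznikova (2010) let the copula parameter vary smoothly, and Cai and Wang (2014) select the components of a static mixture by penalized likelihood. The work closest to ours is Yang, Cai, Hafner and Liu (2022), henceforth YCHL. Their Theorem 2 states that a group SCAD local likelihood estimator removes the absent families and is asymptotically normal at the rate $T^{-2/5}$. That theorem concerns fixed, smooth weight functions, so it does not say how weak or short-lived a component may be. It also keeps the innovation margins constant, and their Remark 1 raises time variation in the margins as a research problem.

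Other studies address neighboring questions. Nasri, Rémillard and Bouezmarni (2019) let margins and copulas depend on time through unknown parameters. Muia (2026) obtains uniform rates for local likelihood in a single copula family. Huang and Song (2026) test copula constancy at the parametric rate under constant margins. Liu (2026) proves finite linear independence for Clayton, Gumbel, Frank and Gaussian copulas. We know of no optimal selection threshold for time-varying mixture copulas.

In this paper, we strengthen the oracle property of YCHL by using a different estimator. We assume regular, strongly identifiable families, dependence parameters of bounded variation, and root-$T$ accurate residuals. Selection then holds simultaneously over all periods, with the threshold

$$r_T(n)=\{\log(eT/n)/n\}^{1/2}+\kappa_T^2 \tag{1.1}$$

for a period of length $n$. With constant margins, this is $T^{-1/2}$ for the whole sample, and no regularity of the weights is needed. Unknown drift in the margins enters only at second order. For bivariate Clayton, Gumbel and Frank mixtures, the order of both terms in (1.1) is unimprovable for the Clayton component. At points where the active parameters are smooth, asymptotic normality holds if $\kappa_T=o(T^{-1/5})$, and the limit of YCHL is recovered when the margins are constant.

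Several ingredients are borrowed. The multiscale criterion and the logarithmic part of the lower bound follow ideas of Davies and Kovac (2001) and Dümbgen and Spokoiny (2001). The use of nonnegativity and dual certificates in place of a penalty comes from super-resolution; see de Castro and Gamboa (2012) and Eftekhari et al. (2021). Our identifiability condition is a variant of that of Chen (1995). The rank statistics are $U$-statistics of the kind used by Hoeffding (1948) for the grade correlation, and the refits are one-step estimators as in Fan and Chen (1999). A second-order nuisance effect, with a lower bound obtained by randomizing the nuisance, occurs in variance function estimation (Wang et al., 2008).

Section 2 presents the model, the procedure and the theorems. Section 3 treats the standard copula families, and Section 4 concludes. All proofs are in the Supplementary Materials at the end.

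## 2. Time-Varying Mixture Copula Models with Drifting Margins

### 2.1 Model setup

Consider the $N$-dimensional series

$$\mathbf X_i=\mu_i(\psi_0)+\Sigma_i(\psi_0)^{1/2}\epsilon_i,\qquad i=1,\dots,T,$$

where $\mu_i$ and the diagonal matrix $\Sigma_i$ are $\mathcal F_{i-1}$-measurable. The innovation $\epsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. It has continuous margins $F_{1i},\dots,F_{Ni}$, which need not be standardized, and copula density

$$c(u;\delta_i)=\sum_{k=1}^d\lambda_{ki}\,c_k(u;\theta_{ki}),\qquad \delta_i=(\theta_i,\lambda_i).$$

The weights are nonnegative and sum to one. Each $\theta_{ki}$ lies in a nondegenerate compact interval $\Theta_k$, and $d$ is fixed. The margins and parameters are deterministic and may depend on $T$. When $\lambda_{ki}=0$, the value $\theta_{ki}$ may be chosen freely to meet the conditions below.

We write $t_i=i/T$, use $|\cdot|$ for the maximum norm, and let $I,J$ denote intervals of dates, with $|I|$ the number of dates in $I$. For $f\in C^2(\Theta_k)$, define $f[\theta,\vartheta]=\int_0^1(1-z)f''\{\theta+z(\vartheta-\theta)\}dz$, so that

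$$f(\vartheta)=f(\theta)+(\vartheta-\theta)f'(\theta)+(\vartheta-\theta)^2f[\theta,\vartheta]. \tag{2.1}$$

The first two conditions concern only the candidate families.

**(A1)** Each $c_k$ is positive and $C^3$ on $(0,1)^N\times\Theta_k$ and has finite Fisher information. The functions $\sup_\theta|\partial_\theta^jc_k(u;\theta)|$, $j=0,1,2$, are integrable. For each multi-index $\alpha$ and coordinate $s$, the function $z\mapsto E(U^\alpha\mid U_s=z)$ under $c_k(\cdot;\theta)$ has total variation bounded uniformly in $\theta$.

**(A2)** Given $\theta_k\in\Theta_k$, real $a_k,b_k$ and finite nonnegative measures $\nu_k$ on $\Theta_k$, put
$$\mathcal T_kf=a_kf(\theta_k)+b_kf'(\theta_k)+\int f[\theta_k,\vartheta]\,\nu_k(d\vartheta).$$
If $\sum_k\mathcal T_kc_k(u;\cdot)=0$ for all $u$, then all $a_k,b_k,\nu_k$ vanish.

Fix an integer $q$ large enough for Lemma 1 below. This requirement depends only on the families. Let

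$$\Delta_i=\max_{s}\max_{|j-i|\le q}\sup_y|F_{sj}(y)-F_{si}(y)|,\qquad \Lambda_i=\max_{|j-i|\le q}|\delta_j-\delta_i|.$$

The remaining conditions involve a constant $L\ge2$, a sequence $\kappa_T\in[0,1]$ and the residuals $\hat\epsilon_i$.

**(A3)** $\sum_i|\theta_{i+1}-\theta_i|\le L$.

**(A4)** $\sum_{i\in I}\Delta_i(\Delta_i+\Lambda_i)\le L(1+\kappa_T^2|I|)$ for every $I$.

**(A5)** Either $\hat\epsilon_i=\epsilon_i$ for all $i$, or the margins have densities with $(1+|y|)f_{si}(y)\le L$ and, with probability tending to one,
$$|\hat\epsilon_{si}-\epsilon_{si}|\le R_TW_i(T^{-1/2}+i^{-1})(1+|\epsilon_{si}|)\quad\text{for all }s,i.$$
Here $R_T=O_p(1)$, and $W_i\ge0$ is $\mathcal F_{i-1}$-measurable with $EW_i^2\le L$.

**Remark 1.** For constant margins, (A4) holds with $\kappa_T=0$ whatever the weights. Suppose instead that the margins are $\beta$-Hölder in $t_i$ for the Kolmogorov distance. Then (A4) holds with $\kappa_T=T^{-\beta}$ for weights of bounded variation, and with $\kappa_T=T^{-\beta/2}$ for arbitrary weights. A bounded number of breaks in the margins only changes $L$.

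The residual bound in (A5) holds if $\hat\psi$ is root-$T$ consistent and the ratios $\{\mu_{si}(\psi_0)-\mu_{si}(\psi)\}/\sigma_{si}(\psi)$ and $\sigma_{si}(\psi_0)/\sigma_{si}(\psi)$ are Lipschitz near $\psi_0$, with constants of bounded second moment. Here $\sigma_{si}^2$ is the $s$th diagonal entry of $\Sigma_i$. The term $i^{-1}$ leaves room for starting values.

### 2.2 Copula selection and the oracle property

Let $p_k(\theta)$ be the vector of moments $\int u^\alpha c_k(u;\theta)du$ of total degree at most $q$, and let $p(\delta)=\sum_k\lambda_kp_k(\theta_k)$. For a sequence $x=(x_i)$, define

$$\|x\|_T=\max_I\frac{|\sum_{i\in I}x_i|}{|I|\,r_T(|I|)}.$$

Selection takes three steps.

*Step 1: Local rank moments.* Put $m=q+1$. For a multi-index $\alpha$ of degree $r\le q$, let $s_1,\dots,s_r$ list each coordinate $s$ exactly $\alpha_s$ times. For $y_1,\dots,y_m\in\mathbb R^N$, let $\phi_\alpha(y_1,\dots,y_m)$ be the average of

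$$\prod_{l=1}^r1(y_{s_lj_l}<y_{s_li})$$

over all tuples $(i,j_1,\dots,j_r)$ of distinct indices, and let $\phi=(\phi_\alpha)$. Cut the sample into consecutive blocks of $m$ dates. Let $Y_i$ be $\phi$ evaluated at the residuals of the block containing $i$, with $Y_i=0$ in a final incomplete block.

*Step 2: Linear program.* Take a grid of $O(T^{1/2})$ points and mesh at most $T^{-1/2}$ in each $\Theta_k$. Over probability vectors $\pi_i(k,\vartheta)$ on these grids, one for each date, minimize

$$\|Y-\check p\|_T,\qquad \check p_i=\sum_{k,\vartheta}\pi_i(k,\vartheta)p_k(\vartheta).$$

Take any solution and put $\check\lambda_{ki}=\sum_\vartheta\pi_i(k,\vartheta)$.

*Step 3: Thresholding.* The strength of family $k$ in the period $I$ is

$$S_k(I)=\max_{J\subset I}\frac{|J|^{-1}\sum_{i\in J}\lambda_{ki}}{r_T(|J|)}.$$

Define $\check S_k(I)$ in the same way from $\check\lambda$, and select $\hat A(I)=\{k:\check S_k(I)>\gamma_T\}$ for a tuning parameter $\gamma_T$.

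**Theorem 1.** *Under (A1)–(A5), $\max_k\|\check\lambda_{k\cdot}-\lambda_{k\cdot}\|_T=O_p(1)$. If the innovations are observed, this maximum exceeds $x>0$ with probability at most $L'\exp(-x^2/L')$, where $L'$ depends only on the families, $q$ and $L$.*

We next refit at a point $\tau\in(0,1)$. Let $K$ be a symmetric Lipschitz density supported on $[-1,1]$, with $\mu_2=\int z^2K(z)dz$ and $v_0=\int K^2(z)dz$. Let $w_i(t)$ be proportional to $K\{(t_i-t)/h\}$ and sum to one. Put $w_i=w_i(\tau)$ and $I_\tau=\{i:|t_i-\tau|\le h\}$.

Give weight zero to the families outside $\hat A(I_\tau)$. Let $\eta$ collect the dependence parameters of the remaining families and all but one of their weights, and write $p(\eta)$ and $c(u;\eta)$ accordingly. Let $\tilde\eta(t)$ minimize $|\sum_iw_i(t)Y_i-p(\eta)|$, and put $\tilde\eta=\tilde\eta(\tau)$ and $\tilde\eta_i=\tilde\eta(t_i)$. With $G=\partial p/\partial\eta^\intercal$ and $H=(G^\intercal G)^{-1}G^\intercal$, define

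$$\hat\eta(\tau)=\sum_iw_i\big[\tilde\eta_i+H(\tilde\eta)\{Y_i-p(\tilde\eta_i)\}\big].$$

For constant margins, we also use the full-sample ranks $\hat u_{si}=(T+1)^{-1}\sum_j1(\hat\epsilon_{sj}\le\hat\epsilon_{si})$ and the trimmed score $\ell_T(u;\eta)=\omega_T(u)\partial_\eta\log c(u;\eta)$. The cutoffs $0\le\omega_T\le1$ are smooth, have compact support in $(0,1)^N$, and tend to one pointwise. They do so slowly enough that, on their support, $\ell_T$, $c$ and their derivatives in $(u,\eta)$ up to order two are $O(\log T)$, uniformly in $\eta$ and the selected set. Such cutoffs exist by (A1). With $\mathcal I_T(\eta)=\int\ell_T(u;\eta)\partial_\eta c(u;\eta)^\intercal du$, define

$$\hat\eta^*(\tau)=\sum_iw_i\Big[\tilde\eta_i+\mathcal I_T(\tilde\eta)^{-1}\Big\{\ell_T(\hat u_i;\tilde\eta)-\int\ell_T(u;\tilde\eta)c(u;\tilde\eta_i)du\Big\}\Big].$$

The refits are defined arbitrarily if $\hat A(I_\tau)$ is empty or an inverse does not exist. Their analysis needs one local condition.

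**(B1)** On a fixed neighborhood of $\tau$, the weights vanish outside a fixed set $A$, and the parameters of the families in $A$ equal $\eta(t_i)$ for a fixed $C^2$ function $\eta$. All weights in $A$ are positive at $\tau$. Moreover, $h\propto T^{-1/5}$, $\kappa_T=o(T^{-1/5})$ and $\gamma_T=O(T^{1/3})$.

**Theorem 2.** *(Oracle Property). Assume (A1)–(A5) and $\gamma_T\to\infty$.*

*(a) Selection: with probability tending to one, simultaneously for all $I$,*
$$\{k:S_k(I)\ge2\gamma_T\}\subset\hat A(I)\subset\{k:\lambda_{ki}>0\text{ for some }i\in I\}.$$

*(b) Asymptotic normality under drift: if (B1) also holds, then $P\{\hat A(I_\tau)=A\}\to1$ and*
$$\sqrt{Th}\,\{\hat\eta(\tau)-\eta(\tau)-\tfrac12h^2\mu_2\eta''(\tau)\}\to N(0,v_0H\Gamma H^\intercal).$$
*Here $H=H\{\eta(\tau)\}$ and $\Gamma=m\operatorname{Var}\phi(U_1,\dots,U_m)$, with $U_1,\dots,U_m$ independent draws from $c\{\cdot;\eta(\tau)\}$.*

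*(c) Likelihood variance: if (B1) holds and the margins do not depend on $i$, then*
$$\sqrt{Th}\,\{\hat\eta^*(\tau)-\eta(\tau)-\tfrac12h^2\mu_2\eta''(\tau)\}\to N(0,v_0\mathcal I^{-1}),$$
*where $\mathcal I$ is the Fisher information of $c(\cdot;\eta)$ at $\eta(\tau)$.*

**Remark 2.** For fixed smooth parameters and constant margins, (a) and (c) give the two conclusions of Theorem 2 of YCHL. Indeed, the innovations are independent, so their sandwich variance reduces to $v_0\mathcal I^{-1}$ in the free coordinates $\eta$.

Part (a) goes further. With constant margins and slowly diverging $\gamma_T$, it finds components of average weight just above $T^{-1/2}$, and episodes of fixed weight lasting just over $\log T$ dates. In (b) and (c), $A$ is the locally active set, so a family may be present elsewhere and absent near $\tau$. We do not claim that our conditions follow from those of YCHL, since (A2) is stronger than ordinary identifiability. Section 3 verifies (A1) and (A2) for their candidate families.

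### 2.3 Optimality of the threshold

Let $N=2$ and fix a family $k$. Consider all models with observed innovations that satisfy (A3) and (A4). Let $\mathcal P_0$ contain those with $\lambda_{k\cdot}\equiv0$. Let $\mathcal P_1(n,\rho)$ contain those in which $\lambda_{ki}$ averages at least $\rho$ over some $n$ consecutive dates. The minimax selection error is

$$\mathcal E_T(n,\rho)=\inf\Big\{\sup_{\mathcal P_0}P(k\text{ is selected})+\sup_{\mathcal P_1(n,\rho)}P(k\text{ is not selected})\Big\},$$

where the infimum is over all procedures.

**(B2)** There are $\theta_k\in\Theta_k$ and two mixtures $c^{(0)},c^{(1)}$ of the other families such that $\int c_k^2(u;\theta_k)/c^{(0)}(u)\,du<\infty$ and $c^{(1)}$ extends to a positive $C^2$ function on $[0,1]^2$.

**Theorem 3.** *Assume (A1), (A2) and (B2). Let $1\le n_T\le T$ and $0<\rho_T\le1$.*

*(a) If $\rho_T/r_T(n_T)\to\infty$, then $\mathcal E_T(n_T,\rho_T)\to0$. This is achieved by $\hat A(\{1,\dots,T\})$ with $\gamma_T=\rho_T/\{2r_T(n_T)\}$.*

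*(b) If $\rho_T/r_T(n_T)\to0$, then $\mathcal E_T(n_T,\rho_T)\to1$.*

**Remark 3.** The lower bound uses weights of bounded variation, and margins that all lie within Kolmogorov distance $\kappa_T$ of each other. These margins are continuous but not smooth in $y$. For $\kappa_T=T^{-\beta}$ with $0<\beta\le1$, linear interpolation makes them $\beta$-Hölder in time. Hence, for $\beta$-Hölder margins and weights of bounded variation, the full-sample threshold has the exact order $T^{-\min(1/2,\,2\beta)}$. Drift costs nothing in rate precisely when $\beta\ge1/4$.

### 2.4 Practical issues

*A. Computation.* Step 2 has $O(T^{3/2})$ variables and $O(T^2)$ constraints. The theorems hold for every solution, so selection involves no starting values or local maxima.

*B. Tuning.* Selection requires no bandwidth. It does require the bound $\kappa_T$. Any $\kappa_T\le T^{-1/4}$ changes $r_T$ by at most a factor of two, which makes $T^{-1/4}$ a natural default.

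## 3. The Clayton, Gumbel and Frank Families

**Proposition 1.** *Let $N=2$. Take the Clayton, Gumbel and Frank families on nondegenerate compact subintervals of $(0,\infty)$, $(1,\infty)$ and $\mathbb R$, respectively. The reflections $c(u,1-v)$ of the first two may be added as further families. Then (A1) and (A2) hold, and (B2) holds for the Clayton family.*

Thus (1.1) is the minimax threshold for detecting a Clayton component, and no procedure can recover all components at a threshold of smaller order. Other individual families may be easier to detect.

## 4. Conclusion

We have obtained an oracle property that is simultaneous over all periods, allows drifting margins, and has a rate-optimal selection threshold for the standard bivariate mixture. This settles the part of Remark 1 of YCHL that concerns the margins, under (A1)–(A5).

Time variation in $\psi_0$ is not treated. We have not determined the efficient variance under drift, the sharp constant in (1.1), or the smallest admissible $q$, whose existence we prove by compactness. Finite-sample performance also remains to be studied.

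## Supplementary Materials

We write $a\lesssim b$ if $a$ is at most a constant times $b$. In S1–S3, the constant depends only on the families, $q$ and $L$. Let $Y_i^\circ$ denote $Y_i$ computed from the innovations, and let $U_{si}=F_{si}(\epsilon_{si})$. Note that $n\,r_T(n)$ is increasing and at least $n^{1/2}$. By (A1), each $p_k$ is $C^2$ and $\int|c(u;\delta)-c(u;\delta')|du\lesssim|\delta-\delta'|$.

### S1. Dual certificates

Let $\Theta=\prod_k\Theta_k$, and let $e_1,\dots,e_{2d}$ be the unit vectors of $\mathbb R^{2d}$.

**Lemma 1.** *Under (A1) and (A2), for all large $q$, the matrix $M(\theta)$ with columns $p_1(\theta_1),\dots,p_d(\theta_d),p_1'(\theta_1),\dots,p_d'(\theta_d)$ has full column rank on $\Theta$. There are also a Lipschitz vector function $v$ and a Lipschitz matrix function $P$ on $\Theta$ such that, for all $\theta$, $k$ and $\vartheta\in\Theta_k$,*

$$v(\theta)^\intercal p_k(\theta_k)=0,\qquad v(\theta)^\intercal p_k(\vartheta)\ge(\vartheta-\theta_k)^2,$$
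$$|P(\theta)p_k(\vartheta)-e_k-(\vartheta-\theta_k)e_{d+k}|\lesssim(\vartheta-\theta_k)^2.$$

*Proof.* Suppose that, for arbitrarily large $q$, there is a relation $\sum_k\mathcal T_kp_k=0$ with $\sum_k\{|a_k|+|b_k|+\nu_k(\Theta_k)\}=1$. Along a subsequence, the points $\theta$ and the coefficients converge, and the measures converge weakly. The normalization is preserved. For the limiting operators, the continuous integrable function $\sum_k\mathcal T_kc_k(u;\cdot)$ has all moments zero. It therefore vanishes, contradicting (A2). Hence, for large $q$, no nontrivial relation exists at any $\theta$.

In particular, $M$ has full column rank. The functions $P=(M^\intercal M)^{-1}M^\intercal$ and $\Pi=\mathrm{Id}-MP$ are $C^1$ on $\Theta$, and (2.1) gives the claim for $P$.

Fix $\theta^\circ\in\Theta$. The convex hull of the vectors $\Pi(\theta^\circ)p_k[\theta_k^\circ,\vartheta]$, over all $k$ and $\vartheta$, is compact. It excludes zero, since otherwise there would be a nontrivial relation. By separation and continuity, some $v^\circ$ satisfies $v^{\circ\intercal}\Pi(\theta)p_k[\theta_k,\vartheta]\ge1$ for all $k,\vartheta$ and all $\theta$ near $\theta^\circ$. Cover $\Theta$ by finitely many such neighborhoods, with vectors $v_j$ and a Lipschitz partition of unity $\chi_j$. Then $v(\theta)=\sum_j\chi_j(\theta)\Pi(\theta)v_j$ is orthogonal to the columns of $M(\theta)$, and (2.1) completes the proof. ∎

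Let $\pi$ be a finitely supported probability on the pairs $(k,\vartheta)$. Put $x=\sum\pi(k,\vartheta)p_k(\vartheta)-p(\delta)$ and $D=\sum\pi(k,\vartheta)(\vartheta-\theta_k)^2$. Lemma 1 gives

$$D\le v(\theta)^\intercal x,\qquad \Big|\sum_\vartheta\pi(k,\vartheta)-\lambda_k-e_k^\intercal P(\theta)x\Big|\lesssim D, \tag{S1}$$

$$\Big|\sum_\vartheta\pi(k,\vartheta)(\vartheta-\theta_k)-e_{d+k}^\intercal P(\theta)x\Big|\lesssim D. \tag{S2}$$

### S2. Local rank moments

**Lemma 2.** *For every complete block $B$,*
$$\Big|\sum_{i\in B}\{EY_i^\circ-p(\delta_i)\}\Big|\lesssim\sum_{i\in B}\Delta_i(\Delta_i+\Lambda_i).$$

*Proof.* Consider the term of $\phi_\alpha$ indexed by $(i,j_1,\dots,j_r)$. Its conditional expectation given $\epsilon_i$ is $\prod_l(U_{s_li}+z_l)$, where $z_l=F_{s_lj_l}(\epsilon_{s_li})-U_{s_li}$ and $|z_l|\le\Delta_i$. Expand the product. The leading term has mean $\int u^\alpha c(u;\delta_i)du$, and the terms with two or more factors $z_l$ are $O(\Delta_i^2)$.

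Fix $l$, and write $s=s_l$ and $j=j_l$. The term linear in $z_l$ has mean

$$D_{ij}=\int_0^1g_i(u)\{F_{sj}(F_{si}^{-1}(u))-u\}du,\qquad g_i(u)=E\Big(\prod_{l'\ne l}U_{s_{l'}i}\,\Big|\,U_{si}=u\Big).$$

All ordered pairs $(i,j)$ occur equally often, so it suffices to bound $D_{ij}+D_{ji}$. Put

$$\chi(u,v)=1\{F_{sj}^{-1}(v)<F_{si}^{-1}(u)\}-1\{v<u\}.$$

Then $D_{ij}=\iint g_i(u)\chi(u,v)\,du\,dv$. Since ties have probability zero, $D_{ji}=-\iint g_j(v)\chi(u,v)\,du\,dv$. Also $\chi(u,v)=0$ when $|u-v|>\Delta_i$. Therefore

$$|D_{ij}+D_{ji}|\le\iint_{|u-v|\le\Delta_i}|g_i(u)-g_j(v)|\,du\,dv\le\Delta_i^2\,\mathrm{TV}(g_i)+2\Delta_i\|g_i-g_j\|_1.$$

All components have uniform margins, so $g_i$ is the $\lambda_i$-average of their conditional moments. Thus $\mathrm{TV}(g_i)\lesssim1$ by (A1). Finally, $\|g_i-g_j\|_1\le\|c(\cdot;\delta_i)-c(\cdot;\delta_j)\|_1\lesssim\Lambda_i$. ∎

**Lemma 3.** *We have $\|Y-p(\delta)\|_T=O_p(1)$, and $\|Y^\circ-p(\delta)\|_T$ satisfies a tail bound of the form in Theorem 1.*

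*Proof.* Let $\xi_i$ be martingale differences bounded by one, and let $n\le T$ be a power of two. Every interval with $n\le|I|<2n$ lies in one of at most $2T/n$ windows $(ln,(l+3)n]$. The maximal Azuma–Hoeffding inequality in each window gives, for $x^2\ge48$,

$$P(\|\xi\|_T>x)\le\sum_n\frac{4T}{n}\Big(\frac{eT}{n}\Big)^{-x^2/24}\le8e^{-x^2/24}. \tag{S3}$$

Every interval consists of complete blocks and at most $2m$ other dates. Lemma 2 and (A4) therefore give $\|EY^\circ-p(\delta)\|_T\lesssim1$. Apply (S3) coordinatewise to the independent variables equal to $Y_i^\circ-EY_i^\circ$ at the last date of each complete block and to zero elsewhere. This proves the second assertion.

For estimated residuals, fix $R>0$ and put $a_i=RW_i(T^{-1/2}+i^{-1})$. Let $\Omega_R$ be the event that $R_T\le R$ and the bound in (A5) holds. On $\Omega_R$, replacing innovations by residuals can change the comparison of dates $i<j$ in coordinate $s$ only on

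$$E_{sij}=\{|\epsilon_{sj}-\epsilon_{si}|\le a_i(1+|\epsilon_{si}|)+a_j(1+|\epsilon_{sj}|)\}.$$

Put $a=a_i+a_j$. If $a\le1/4$, this event implies $|\epsilon_{sj}-\epsilon_{si}|\le\frac43a(1+|\epsilon_{si}|)$. On that range, $f_{sj}\le3L/\{2(1+|\epsilon_{si}|)\}$. Hence

$$P(E_{sij}\mid\mathcal F_{j-1})\le4L(a_i+a_j), \tag{S4}$$

and this bound is trivial if $a>1/4$.

Let $Z_j$ indicate that $E_{sij}$ occurs for some $s$ and some earlier $i$ in the block of $j$. By (S4) and the Cauchy–Schwarz inequality,

$$\sum_{j\in I}E(Z_j\mid\mathcal F_{j-1})\lesssim|I|^{1/2}\Big(\sum_{i=1}^Ta_i^2\Big)^{1/2},\qquad E\sum_{i=1}^Ta_i^2\lesssim R^2.$$

Applying (S3) to $Z_j-E(Z_j\mid\mathcal F_{j-1})$ now gives $\|Z\|_T=O_p(1)$. On $\Omega_R$, we have $\|Y-Y^\circ\|_T\lesssim1+\|Z\|_T$. Since $\liminf_TP(\Omega_R)\to1$ as $R\to\infty$, the lemma follows. ∎

### S3. Proof of Theorem 1

Rounding the true dependence parameters to the grid changes each $p(\delta_i)$ by $O(T^{-1/2})$, and $T^{-1/2}\le r_T(n)$ for all $n$. By optimality, $x_i=\check p_i-p(\delta_i)$ therefore satisfies

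$$\|x\|_T\lesssim1+\|Y-p(\delta)\|_T.$$

Let $\Phi$ be either $v^\intercal$ or $P$. For $I=[a,b]$, summation by parts gives

$$\sum_{i\in I}\Phi(\theta_i)x_i=\Phi(\theta_b)\sum_{i\in I}x_i-\sum_{j=a}^{b-1}\{\Phi(\theta_{j+1})-\Phi(\theta_j)\}\sum_{i=a}^jx_i.$$

By (A3) and the monotonicity of $n\,r_T(n)$, it follows that $\|\Phi(\theta_\cdot)x_\cdot\|_T\lesssim\|x\|_T$.

Apply (S1) at each date, with $\pi=\pi_i$. Its first inequality gives $\|D\|_T\lesssim\|x\|_T$, because $D_i\ge0$. Its second then gives $\|\check\lambda_{k\cdot}-\lambda_{k\cdot}\|_T\lesssim\|x\|_T$. Lemma 3 completes the proof. ∎

### S4. Proof of Theorem 2

**Part (a).** For every $I$, we have $|\check S_k(I)-S_k(I)|\le\|\check\lambda_{k\cdot}-\lambda_{k\cdot}\|_T$. Both inclusions hold when these norms are smaller than $\gamma_T$, which has probability tending to one by Theorem 1.

**Part (b).** By (B1), $r_T(|I_\tau|)=O\{T^{-2/5}(\log T)^{1/2}\}$. Thus $S_k(I_\tau)/\gamma_T\to\infty$ for $k\in A$, and (a) gives $P\{\hat A(I_\tau)=A\}\to1$. We may therefore analyze the refits computed with $A$. Write $\eta_i=\eta(t_i)$ and $\eta_0=\eta(\tau)$, and note that $(Th)^{-1/2}\asymp h^2$.

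By (S4), the expected sum of $Z_j$ over $|t_j-\tau|\le3h$ is $O(hT^{1/2})$. Together with Lemma 2 and (A4), this gives, uniformly over $|t-\tau|\le h$,

$$\sum_iw_i(t)\{Y_i-p(\eta_i)\}=\zeta(t)+O_p\{T^{-1/2}+(Th)^{-1}+\kappa_T^2\}=\zeta(t)+o_p(h^2), \tag{S5}$$

where $\zeta(t)=\sum_iw_i(t)(Y_i^\circ-EY_i^\circ)$. Independence of the blocks gives $\sup_tE|\zeta(t)|^2=O(h^4)$. Also $\sum_iw_i(t)p(\eta_i)=p\{\eta(t)\}+O(h^2)$ uniformly.

By (S1) and (S2), any two mixtures satisfy

$$|\lambda'-\lambda|+\max_k\lambda_k'|\theta_k'-\theta_k|\lesssim|p(\delta')-p(\delta)|.$$

The true active weights are bounded away from zero near $\tau$. Hence $|\eta'-\eta(t)|\lesssim|p(\eta')-p\{\eta(t)\}|$ for every $\eta'$. The definition of $\tilde\eta(t)$ now yields

$$|\tilde\eta-\eta_0|=O_p(h^2),\qquad\sum_iw_i|\tilde\eta_i-\eta_i|^2=O_p(h^4). \tag{S6}$$

By Lemma 1, $G$ has full column rank near $\eta_0$. A Taylor expansion gives

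$$p(\tilde\eta_i)-p(\eta_i)=G(\tilde\eta)(\tilde\eta_i-\eta_i)+O(b_i),\qquad b_i=|\tilde\eta_i-\eta_i|\,(|\tilde\eta_i-\eta_i|+|\tilde\eta-\eta_i|).$$

By (S6), $\sum_iw_ib_i=O_p(h^3)$. Since $HG=\mathrm{Id}$, (S5) gives

$$\hat\eta(\tau)=\sum_iw_i\eta_i+H(\eta_0)\zeta(\tau)+o_p(h^2),\qquad\sum_iw_i\eta_i=\eta_0+\tfrac12h^2\mu_2\eta''(\tau)+o(h^2).$$

It remains to find the limit of $\zeta(\tau)$. Within a block, $(\epsilon_{si},\epsilon_{sj})$ and $(U_{si},U_{sj})$ can be ordered differently only if $|U_{si}-U_{sj}|\le\Delta_i$. This has probability at most $2\Delta_i$. The joint law of the vectors $U_j$ in a block meeting $I_\tau$ is within $O(h)$, in total variation, of that of an independent sample from $c(\cdot;\eta_0)$. The covariance of $Y^\circ$ on such a block $B$ is therefore $\Gamma/m+O(h+\sum_{i\in B}\Delta_i)$.

The average of $\Delta_i$ over these blocks tends to zero by (A4), and $Th\sum_B(\sum_{i\in B}w_i)^2\to mv_0$. The Lindeberg theorem for the bounded independent blocks gives $\sqrt{Th}\,\zeta(\tau)\to N(0,v_0\Gamma)$.

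**Part (c).** Each coordinate of the innovations is now i.i.d., so the rescaled innovation rank at date $i$ differs from $U_{si}$ by $O(T^{-1/2})$ in mean. By (S4), the expected fraction of dates $j$ for which the event $E_{sij}$ or $E_{sji}$ occurs is $O(T^{-1/2})$, uniformly over $i\in I_\tau$. Hence $\sum_iw_i|\hat u_i-U_i|=O_p(T^{-1/2})$. Replacing $\hat u_i$ by $U_i$ changes $\sum_iw_i\ell_T(\hat u_i;\tilde\eta)$ by $O_p(T^{-1/2}\log T)=o_p(h^2)$.

The information $\mathcal I$ is finite. Indeed, the scores for the weights are bounded, and the score for $\theta_k$ has second moment at most the information of family $k$. It is nonsingular by (A2), and the score has mean zero by (A1). Dominated convergence and (S6) give

$$\mathcal I_T(\tilde\eta)=\mathcal I_T(\eta_0)+O_p(h^2\log^2T)\to_p\mathcal I.$$

Define

$$\zeta^*(\eta)=\sum_iw_i\Big\{\ell_T(U_i;\eta)-\int\ell_T(u;\eta)c(u;\eta_i)du\Big\}.$$

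Its gradient at $\eta_0$ is a weighted sum of independent centered terms bounded by $O(\log T)$, so it is $O_p(h^2\log T)$. Its second derivatives are $O(\log T)$. Thus $\zeta^*(\tilde\eta)=\zeta^*(\eta_0)+o_p(h^2)$. Moreover,

$$\int\ell_T(u;\tilde\eta)\{c(u;\tilde\eta_i)-c(u;\eta_i)\}du=\mathcal I_T(\tilde\eta)(\tilde\eta_i-\eta_i)+O(b_i\log^2T).$$

Combining these facts gives

$$\hat\eta^*(\tau)=\sum_iw_i\eta_i+\mathcal I_T(\tilde\eta)^{-1}\zeta^*(\eta_0)+o_p(h^2).$$

For $i\in I_\tau$, the covariance of $\ell_T(U_i;\eta_0)$ differs by $O(h\log^2T)$ from its value under $c(\cdot;\eta_0)$, which tends to $\mathcal I$. The summands are $O(\log T)$, so the Lindeberg theorem gives $\sqrt{Th}\,\zeta^*(\eta_0)\to N(0,v_0\mathcal I)$. ∎

### S5. Proof of Theorem 3

Part (a) follows from the argument for Theorem 2(a) and the uniform tail bound in Theorem 1.

For (b), drop the subscript $T$ and suppose that $\rho\le\varepsilon r_T(n)$, with $\varepsilon$ small. One of the following two cases applies. All dependence parameters are held constant, so (A3) is satisfied.

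**Case 1: $\rho\le2\varepsilon\{\log(eT/n)/n\}^{1/2}$.** Use uniform margins. Let the null model have density $c^{(0)}$ at every date. Take $n'=\lfloor T/n\rfloor$ disjoint intervals of length $n$. Let the $j$th alternative use $(1-\rho)c^{(0)}+\rho c_k$ on the $j$th interval and $c^{(0)}$ elsewhere.

Put $\chi^2=\int c_k^2/c^{(0)}-1$ and $z=4\varepsilon^2\chi^2$, so that $z\le1$ for small $\varepsilon$. The chi-square divergence of the average alternative from the null is

$$\frac{(1+\rho^2\chi^2)^n-1}{n'}\le\frac{(eT/n)^z-1}{n'}\le2ez.$$

Hence $\mathcal E_T\ge1-O(\varepsilon)$.

**Case 2: $\rho\le2\varepsilon\kappa^2$.** We construct random margins that imitate the missing component. Let $Q=\lceil2/\kappa\rceil\le3/\kappa$. Given random signs $\xi_j,\xi_l'$ of mean zero, put

$$x_j=(j+\xi_j/4)/Q,\qquad y_l=(l+\xi_l'/4)/Q,\qquad1\le j,l<Q,$$

with $x_0=y_0=0$ and $x_Q=y_Q=1$.

Fix $\varpi\in(0,1)$. Let $\zeta,\zeta'$ be uniform on $[0,1]$, independent of each other and of the signs. The first margin spreads mass $x_j-x_{j-1}$ uniformly over $[2j+\zeta,\,2j+\zeta+\varpi]$. The second is defined likewise from $y$ and $\zeta'$. Any two margins of this form are within Kolmogorov distance $3/(2Q)\le\kappa$.

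Suppose that the copula is $C$. After averaging over the margins, an observation is within $2\varpi$ in total variation of $(2J+\zeta,2J'+\zeta')$. Here $(J,J')$ is independent of $(\zeta,\zeta')$, and $P(J\le j,J'\le l)=EC(x_j,y_l)$. If $j=Q$ or $l=Q$, this probability does not depend on $C$ or on the joint law of the signs. For $1\le j,l<Q$,

$$EC(x_j,y_l)=\bar C_{jl}+\frac{\bar c(j/Q,l/Q)}{16Q^2}E(\xi_j\xi_l').$$

In this formula, $\bar c(u,v)$ is the average density of $C$ on the square of side $1/(2Q)$ centered at $(u,v)$. The number $\bar C_{jl}$ is the average of $C$ over the four corners of the square centered at $(j/Q,l/Q)$.

Thus $(1-\rho)C^{(1)}+\rho C_k$ with independent signs gives the same law of $(J,J')$ as $C^{(1)}$ with signs satisfying

$$E(\xi_j\xi_l')=16\rho Q^2\,(\bar C_k-\bar C^{(1)})_{jl}\,f(j/Q,l/Q),\qquad f=1/\bar c^{(1)}. \tag{S7}$$

We show that such signs exist. Let $\mathcal R$ be the set of matrices $(E\,a_jb_l)$, where the random variables $a_j,b_l$ take values in $[-1,1]$. This set is convex and symmetric. It is closed under entrywise products, as is seen by taking independent copies. Every element is realized by mean-zero signs: round each variable to a sign, independently and without bias, and multiply all of them by one further independent fair sign.

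Since $\bar C_{jl}$ is the expectation of a product of two indicators, $(\bar C_k-\bar C^{(1)})/2\in\mathcal R$. By (B2), the functions $f,\partial_1f,\partial_2f,\partial_1\partial_2f$ are bounded by a constant $B$ independent of $Q$. With $u_0=1/Q$, we have

$$f(u,v)=f(u_0,u_0)+\int_{u_0}^u\partial_1f(x,u_0)dx+\int_{u_0}^v\partial_2f(u_0,y)dy+\int_{u_0}^u\!\int_{u_0}^v\partial_1\partial_2f(x,y)\,dy\,dx.$$

On the grid, each of the four terms belongs to $B\mathcal R$. The right side of (S7) therefore belongs to $128B\rho Q^2\mathcal R$, which is contained in $\mathcal R$ for small $\varepsilon$.

Draw the margins independently across dates. On the first $n$ dates, let the null use $C^{(1)}$ with the signs (S7), and let the alternative use $(1-\rho)C^{(1)}+\rho C_k$ with independent signs. On the other dates, both use $C^{(1)}$ with independent signs.

Every realization satisfies (A4), because $\Delta_i\le\kappa$ and $\Lambda_i\le\rho\le\kappa$. We have thus defined priors on $\mathcal P_0$ and $\mathcal P_1(n,\rho)$ whose averaged laws are within $4n\varpi$ in total variation. Letting $\varpi\downarrow0$ gives $\mathcal E_T=1$.

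Since $\varepsilon$ is arbitrary, the two cases prove (b). ∎

### S6. Proof of Proposition 1

**Condition (A1).** Put $x=-\log u$, $y=-\log v$ and $R=(x^\theta+y^\theta)^{1/\theta}$. The Clayton and Gumbel densities satisfy

$$c_{\rm C}=(1+\theta)e^{(1+\theta)(x+y)}(e^{\theta x}+e^{\theta y}-1)^{-2-1/\theta}\le(1+\theta)e^{\min(x,y)-\theta|x-y|},$$

$$c_{\rm G}=e^{x+y-R}\Big(\frac{xy}{R^2}\Big)^{\theta-1}\Big(1+\frac{\theta-1}{R}\Big)\le e^{\min(x,y)}\Big\{1+\frac{\theta-1}{\max(x,y)}\Big\}.$$

On the compact parameter ranges, the first two $\theta$-derivatives of their logarithms are bounded by a polynomial in $x,y,|\log x|,|\log y|$. Since $du\,dv=e^{-x-y}dx\,dy$, the envelopes in (A1) are integrable. The information is finite because $x$ and $y$ are standard exponential under any copula. The Frank density extends to a positive analytic function on $[0,1]^2\times\mathbb R$.

The Clayton, Gumbel and positive-parameter Frank copulas have the form $\varphi\{\varphi^{-1}(u)+\varphi^{-1}(v)\}$, with $\varphi$ a Laplace transform. Since $-\varphi'$ is log-convex, $\partial_uC(u,v)$ is monotone in $u$. Reflection preserves this monotonicity, up to its direction, and also yields the negative-parameter Frank copulas. Thus $E(V^j\mid U=u)$ is monotone, and $u^iE(V^j\mid U=u)$ has variation at most two. The other coordinate is treated in the same way.

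**Condition (A2).** We first note a criterion. Suppose that $\mathcal T_k$ annihilates $1$, $f_1$ and $f_2$, where $f_1'$ and $(f_2'/f_1')'$ never vanish. The constant function gives $a_k=0$. The function $f=f_2-(f_2'/f_1')(\theta_k)f_1$ has $f'(\theta_k)=0$, $f''(\theta_k)\ne0$, and no other critical point. Hence $f[\theta_k,\vartheta]$ has one strict sign, so $\nu_k=0$. Finally, $f_1$ gives $b_k=0$.

Now suppose that $\sum_k\mathcal T_kc_k=0$. For $z>0$, evaluate $t\,c_k$ at the point with coordinate distances $(tz,t)$ from a corner of the square, and let $t\downarrow0$. The formulas above give the following limits in $C^2(\Theta_k)$:

$$\text{Clayton at }(0,0):\quad(1+\theta)z^\theta(1+z^\theta)^{-2-1/\theta}=\partial_z(1+z^{-\theta})^{-1-1/\theta},$$

$$\text{Gumbel at }(1,1):\quad(\theta-1)z^{\theta-1}(1+z^\theta)^{1/\theta-2}=\partial_z\{1-(1+z^\theta)^{1/\theta-1}\}.$$

At every other corner these two families have limit zero. Indeed, their densities are bounded there, except that $c_{\rm G}=O(t^{2^{1/\theta}-2})$ at $(0,0)$, and differentiation in $\theta$ adds only powers of $|\log t|$. The Frank limit is zero at all corners. The two reflected families have their nonzero limits at $(0,1)$ and $(1,0)$, respectively.

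Each corner therefore isolates at most one family, and the corresponding $\mathcal T_k$ annihilates its limit for every $z$. Evaluate at $z=1$, and integrate over $(0,1)$ and over $(0,\infty)$. The integration is justified because the displayed antiderivatives converge in $C^2(\Theta_k)$ at both endpoints. We find that $\mathcal T_k$ annihilates

$$1,\qquad f_1=e^{\sigma/\theta},\qquad f_2=\theta e^{\sigma/\theta},$$

with $\sigma=-\log2$ for Clayton and $\sigma=\log2$ for Gumbel. Here $(f_2'/f_1')'=1-2\theta/\sigma$, which does not vanish on the respective ranges. The criterion removes these families.

Only the Frank term remains, and by continuity it vanishes on the closed square. Its integral shows that $\mathcal T_k1=0$. The Frank density equals $\theta/(1-e^{-\theta})$ at $(0,0)$ and $\theta e^{-\theta}/(1-e^{-\theta})$ at $(0,1)$. The difference and sum of these values are $f_1=\theta$ and $f_2=\theta\coth(\theta/2)$. Since $f_2''>0$, the criterion applies again.

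**Condition (B2).** Let $c^{(1)}$ be a Frank density, and let $c^{(0)}$ be an equal mixture of a Gumbel and a Frank density. The bound on $c_{\rm C}$ gives $c_{\rm C}^2e^{-x-y}\lesssim e^{-|x-y|}$.

On the cone $1/2\le x/y\le2$, the formula for $c_{\rm G}$ gives $c^{(0)}\gtrsim e^{a(x+y)}$ for some $a>0$. Outside this cone, $|x-y|\ge(x+y)/3$ and $c^{(0)}\gtrsim1$. Hence $\int c_{\rm C}^2/c^{(0)}<\infty$. ∎
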